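\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{A sharp condition-number threshold for monotone block coordinate descent in strongly convex multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multiobjective block methods that never increase any objective and that move several blocks together only at points which are $\epsilon$-stationary on every block, as the method of Santa Cruz Calder\'on, Matos Ascona, Amaral and Souza does. Consider $q\geq2$ blocks and $r\geq2$ strongly convex objectives with Lipschitz continuous gradients and condition number $\kappa$. Let $m=\min\{q,r\}$ and $\kappa_m=(\sqrt m+1)/(\sqrt m-1)$. For $\kappa>\kappa_m$ and each small $\epsilon$, we construct a problem with $m+1$ variables per block on which every such method needs $\Omega(\epsilon^{-2})$ steps to become $\epsilon$-stationary on all blocks, even if it knows the objectives completely. This is the order of the nonconvex case, whereas steepest descent in all the variables needs $O(\log(1/\epsilon))$ steps. For $\kappa<\kappa_m$, we give a method of the same class that reaches blockwise $\epsilon$-stationarity in $O(\log(1/\epsilon))$ steps and $\epsilon$-Pareto stationarity in $O(\log^2(1/\epsilon))$ steps. Above the threshold, quadratic objectives can already force $\Omega(\epsilon^{-1/3})$ steps. For convex objectives with $\beta$-H\"older gradients, $\beta<1$, and three variables per block, we prove the lower bound $\Omega(\epsilon^{-(1+\beta)/\beta})$ for the same class, which matches the known upper bound.
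\end{abstract}

\noindent\textbf{Keywords:} Multiobjective optimization; block coordinate descent; strong convexity; lower complexity bounds; H\"older continuity; better-response dynamics.

\noindent\textbf{MSC Classification:} 90C29, 90C25, 90C60, 91A10, 65K05.

\section{Introduction}\label{sec:intro}

This paper is concerned with the number of steps that monotone block coordinate methods need on strongly convex multiobjective problems. A method is monotone when none of its steps increases any objective. Such a method requires no weights, and its output is at least as good as the initial point in every objective.

When all the variables move together, strong convexity has its familiar effect. The steepest descent method of Fliege and Svaiter \cite{FS00} needs $O(\epsilon^{-2})$ iterations in general and converges linearly for strongly convex objectives \cite{FVV19,TFY23}. Block methods for a single strongly convex objective also converge linearly \cite{Nes12,BT13}. The standard lower bounds of order $\epsilon^{-2}$ use nonconvex functions. They are either tailored to one method \cite{CGT10} or set in a dimension that grows with $1/\epsilon$ \cite{CDHS20,Sam26}.

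A monotone block method for several objectives was recently proposed by Santa Cruz Calder\'on, Matos Ascona, Amaral and Souza \cite{SMAS26}. They showed that monotone steps on the blocks of a partition may stall at points that are stationary on each block but not Pareto stationary. Their algorithm therefore takes a joint step, in all the variables, but only when every block is $\epsilon$-stationary. For possibly nonconvex objectives with $\beta$-H\"older gradients, it stops after $O(\epsilon^{-(1+\beta)/\beta})$ iterations. They deduce from \cite{CDHS20} that this order is optimal for $\beta=1$, with a Euclidean stopping test and in the worst case over all dimensions, and they leave the case $\beta<1$ without a lower bound. The proximal method of \cite{AAKS26} has the same rule for joint steps and the same bound. Tran and Vicente \cite{TV26} obtain rates under convexity for a block method that minimizes a fixed weighted sum and is not monotone. We know of no earlier result on whether strong convexity improves the bounds of \cite{SMAS26,AAKS26}.

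A small example shows why it might not. Take two blocks $(u_1,y_1)$ and $(u_2,y_2)$, with $u_1,u_2\in\R$, two arbitrary functions $W_1,W_2$ of $y=(y_1,y_2)$, and
\[
g_1=W_1(y)+u_2,\qquad g_2=W_2(y)+u_1,\qquad f_1=2g_1-g_2,\qquad f_2=2g_2-g_1 .
\]
Since $2f_1+f_2=3g_1$, a monotone step on block~1 cannot increase $W_1$. Conversely, any move of $y_1$ that decreases $W_1$ becomes a monotone step if $u_1$ is adjusted so that $g_1$ and $g_2$ change by the same amount. Block~2 is related to $W_2$ in the same way. Thus the monotone block steps are the better responses of an arbitrary two-player game, and better responses can circulate forever. The objectives of this example need not be convex. Our main task is to find exactly how much strong convexity is compatible with this behavior.

We call a monotone method \emph{block-first} if it moves several blocks together only at points where every block is $\epsilon$-stationary. Let $q\geq2$ be the number of blocks, $r\geq2$ the number of objectives, $m=\min\{q,r\}$, and
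\begin{equation}\label{eq:kappam}
\kappa_m:=\frac{\sqrt m+1}{\sqrt m-1}.
\end{equation}
Thus $\kappa_2=3+2\sqrt2\approx5.83$, and $\kappa_m\to1$ as $m\to\infty$. We prove the following results. In the lower bounds, the problem depends on $\epsilon$, but its dimension and its constants do not.
\begin{itemize}
\item If $\kappa>\kappa_m$, there are smooth strongly convex problems with condition number at most $\kappa$ and $m+1$ variables per block on which every block-first method needs $\Omega(\epsilon^{-2})$ steps (Theorem~\ref{thm:lower}). The bound holds for all choices of blocks, directions and step sizes. For quadratic objectives, we obtain $\Omega(\epsilon^{-1/3})$ (Theorem~\ref{thm:quadratic}).
\item If $\kappa<\kappa_m$, a block-first method different from that of \cite{SMAS26} needs only $O(\log^2(1/\epsilon))$ steps, for all block sizes (Theorem~\ref{thm:upper}). Hence the threshold is sharp (Corollary~\ref{cor:threshold}). We do not settle the case $\kappa=\kappa_m$.
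\item For $\beta<1$, every block-first method needs $\Omega(\epsilon^{-(1+\beta)/\beta})$ steps on certain convex problems with three variables per block (Theorem~\ref{thm:holder}). Consequently, the order proved in \cite{SMAS26} is exact for that algorithm for every $\beta\in(0,1]$, in the maximum norm and in fixed dimension (Corollary~\ref{cor:source}).
\end{itemize}
These lower bounds concern the geometry of monotone steps and not the information given by an oracle. They disappear if joint steps are taken periodically (Remark~\ref{rem:periodic}, for $\beta=1$).

The stationarity measures come from \cite{SMAS26}. Cycles of better responses go back to Shapley \cite{Sha64}, and sets that are closed under such responses are studied in \cite{GMV05}. Our game is a perturbation of a potential game \cite{MS96} with a circle of equilibria; a circle of equilibria also obstructs convergence in \cite{MPPS23}. The upper bound rests on monotonicity of the vector of partial gradients, in the spirit of Rosen \cite{Ros65}, and the count of joint steps adapts \cite{TFY23}.

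Section~\ref{sec:prelim} fixes the notation and the class of methods. Section~\ref{sec:construction} builds the game and the objectives. Section~\ref{sec:complexity} proves the lower and upper bounds, and Section~\ref{sec:conclusions} lists the remaining questions. Quadratic objectives are treated in Appendix~\ref{app:quadratic}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and problem formulation}

We minimize $F=(f_1,\dots,f_r):\R^n\to\R^r$ in the Pareto sense, and inequalities between vectors are componentwise. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced operator norm, $e_i$ for a canonical vector, and $\mathbf 1$ for the vector of ones. For $\gamma$ in the unit simplex $\Delta^{r-1}$, we write $f_\gamma:=\sum_i\gamma_if_i$.

The variables are split into $q$ blocks of sizes $n_1,\dots,n_q$. The matrix $U_j\in\R^{n\times n_j}$ consists of the columns of the identity that belong to block $j$, and $U_0:=I_n$. We put $z_{(j)}:=U_j^Tz$ and $\nabla_{(j)}f:=U_j^T\nabla f$.

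\subsection{Stationarity measures}

Following \cite{SMAS26}, let
\[
G_j(x):=\min_{\gamma\in\Delta^{r-1}}\|\nabla_{(j)}f_\gamma(x)\|_\infty,\quad j=0,1,\dots,q,\qquad G:=G_0 .
\]
A point $x$ is \emph{$\epsilon$-Pareto stationary} if $G(x)\leq\epsilon$. We call it \emph{$\epsilon$-block stationary} if $G_j(x)\leq\epsilon$ for $j=1,\dots,q$. The first property implies the second, since $G_j\leq G$.

Let $v_j(x)$ be the element of least Euclidean norm in the convex hull of $\nabla_{(j)}f_1(x),\dots,\nabla_{(j)}f_r(x)$. By the characterization of projections,
\begin{equation}\label{eq:vj}
\langle\nabla_{(j)}f_i(x),v_j(x)\rangle\geq\|v_j(x)\|^2\quad\text{for all }i,\qquad G_j(x)\leq\|v_j(x)\|\leq\sqrt{n_j}\,G_j(x).
\end{equation}

\begin{definition}\label{def:blockfirst}
A \emph{monotone block step} goes from $x$ to a point $x^+=x+U_js$ with $j\in\{1,\dots,q\}$ and $F(x^+)\leq F(x)$. A finite or infinite sequence $\{x^k\}$ is \emph{block-first}, for the tolerance $\epsilon$, if $F(x^{k+1})\leq F(x^k)$ for all $k$ and the step from $x^k$ is a monotone block step whenever $x^k$ is not $\epsilon$-block stationary.
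\end{definition}

Every run of \cite[Algorithm~3.1]{SMAS26} is block-first, since its acceptance tests enforce monotonicity and it takes a joint step only after verifying $G_j\leq\epsilon$ for $j=1,\dots,q$. By \eqref{eq:vj}, the same holds on smooth unconstrained problems for \cite[Algorithm~1]{AAKS26}, up to its first joint step.

\subsection{Assumptions}

\begin{assumption}\label{ass:sc}
Each $f_i$ is $\mu$-strongly convex on $\R^n$ and has an $L$-Lipschitz gradient, with $0<\mu\leq L$. We call $\kappa:=L/\mu$ the condition number.
\end{assumption}

Under Assumption~\ref{ass:sc}, we have the standard inequalities
\begin{equation}\label{eq:pl}
\frac{\|\nabla f_\gamma(x)\|^2}{2L}\leq f_\gamma(x)-\min f_\gamma\leq\frac{\|\nabla f_\gamma(x)\|^2}{2\mu},
\end{equation}
and \eqref{eq:vj} gives, for all $i$ and $j=0,1,\dots,q$,
\begin{equation}\label{eq:descent}
f_i\big(x-L^{-1}U_jv_j(x)\big)\leq f_i(x)-\frac{\|v_j(x)\|^2}{2L}.
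\end{equation}

\section{The construction}\label{sec:construction}

In this section we fix an integer $m\geq2$ and an exponent $\beta\in(0,1]$, and we construct $m$ objectives on $m$ blocks.

\subsection{The game}

Player $j\in\{1,\dots,m\}$ controls $y_j\in\R^2$. We write $y=(y_1,\dots,y_m)$, $\bar y:=\frac1m\sum_jy_j$, $\nabla_j:=\nabla_{y_j}$, and
\[
D(y):=\tfrac12\sum_{j=1}^m\|y_j-\bar y\|^2 .
\]
Let $R_j$ be the orthogonal reflection of $\R^m$ that exchanges the unit vectors $e_j$ and $\mathbf 1/\sqrt m$, and define
\[
H_j:=\big(I_m-R_j/\sqrt m\big)\otimes I_2,\qquad Q_j(y):=\tfrac12\langle y,H_jy\rangle .
\]
The eigenvalues of $H_j$ are $1\pm1/\sqrt m$. They lie in $[\frac14,2]$, and their ratio is $\kappa_m$. The $j$-th row of $I_m-R_j/\sqrt m$ is $(e_j-\mathbf 1/m)^T$, so that
\begin{equation}\label{eq:QD}
\nabla_jQ_j(y)=y_j-\bar y=\nabla_jD(y).
\end{equation}
Thus, although the costs $Q_j$ are strongly convex, the game they define has the degenerate potential $D$. The next lemma uses this degeneracy to create a set that contains no equilibrium and that no better response can leave.

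\begin{lemma}\label{lem:game}
For every $\delta>0$, there exist $C^\infty$ functions $w_1,\dots,w_m$ on $\R^{2m}$, a continuous function $\Pi:\R^{2m}\to[0,\infty)$ that vanishes somewhere, and $\tau>0$, with the following properties.
\begin{enumerate}
\item[(a)] The function $w_j-Q_j$, its gradient and its Hessian are bounded by $\delta$ in norm on $\R^{2m}$.
\item[(b)] The set $\mathcal K:=\{\Pi\leq\tau\}$ is compact, and $\max_j\|\nabla_jw_j(y)\|>0$ for all $y\in\mathcal K$.
\item[(c)] If $y$ and $y'$ differ only in the $j$-th component, then
\[
\Pi(y')\leq\Pi(y)+\max\{w_j(y')-w_j(y),0\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take a smooth function $\varphi$ with $\varphi(t)=(t-1)^2$ on $[\frac12,\frac32]$, $\varphi\geq\frac14$ elsewhere, and $\varphi$ constant on $[2,\infty)$. The function $V(y):=\varphi(\|\bar y\|^2)$ and its derivatives are bounded. Fix $\nu_1>0$ such that $\nu_1V$, its gradient and its Hessian are bounded by $\delta/2$. Fix $0<\tau<\min\{\nu_1/12,1/100\}$ and set
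\[
P:=D+\nu_1V,\qquad \Pi:=\max\{P-2\tau,0\}.
\]
Then $\mathcal K=\{P\leq3\tau\}$, and $\Pi=0$ when $y_1=\dots=y_m$ is a unit vector. On $\mathcal K$ we have $V<\frac14$ and $2D<\frac1{16}$, so that $\frac12<\|\bar y\|^2<\frac32$ and $\|y_j-\bar y\|<\frac14$. Hence $\mathcal K$ is compact and
\begin{equation}\label{eq:angle}
\langle y_j,y_l\rangle\geq\|\bar y\|^2-\tfrac12\|\bar y\|-\tfrac1{16}>0\qquad\text{on }\mathcal K,\text{ for all }j,l.
\end{equation}
Let $J$ be the rotation of $\R^2$ by a right angle, and let $\chi$ be smooth, with $\chi=1$ on $(-\infty,\tau/2]$ and $\chi=0$ on $[\tau,\infty)$. With $y_{m+1}:=y_1$, define
\[
T_j(y):=\chi(P(y))\,\langle y_j,Jy_{j+1}\rangle,\qquad w_j:=Q_j+\nu_1V+\nu_2T_j ,
\]
where $\nu_2>0$ is small. By \eqref{eq:QD}, the function $w_j-(P+\nu_2T_j)=Q_j-D$ does not depend on $y_j$.
\begin{enumerate}
\item[(a)] This holds for small $\nu_2$, since $T_j$ is smooth and has compact support.

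\item[(b)] We have $\nabla_jw_j=\nabla_jP+\nu_2\nabla_jT_j$. Suppose first that $P(y)<\tau/2$, so that $\nabla_jT_j(y)=Jy_{j+1}$. The function $P$ is invariant under a common rotation of all the $y_j$, which gives $\sum_j\langle Jy_j,\nabla_jP\rangle=0$. By \eqref{eq:angle},
\[
\sum_j\langle Jy_j,\nabla_jw_j(y)\rangle=\nu_2\sum_j\langle y_j,y_{j+1}\rangle>0 .
\]
Now consider the compact set $\{\tau/2\leq P\leq3\tau\}$. On $\mathcal K$ we have $\sum_j\nabla_jP=4\nu_1(\|\bar y\|^2-1)\bar y$ and $\bar y\neq0$. Thus $\nabla P(y)=0$ forces $\|\bar y\|=1$, then $y_j=\bar y$ for all $j$, and then $P(y)=0$. Hence $\max_j\|\nabla_jP\|$ has a positive minimum on this compact set, and so does $\max_j\|\nabla_jw_j\|$ if $\nu_2$ is small.

\item[(c)] Take $\nu_2$ so small that $\nu_2|T_j|\leq\tau$. Since $T_j\neq0$ only where $P<\tau$, we have
\[
\Pi=\max\{P+\nu_2T_j-2\tau,\,0\}\qquad\text{for every }j .
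\]
From $y$ to $y'$, the functions $P+\nu_2T_j$ and $w_j$ change by the same amount. The claim follows, because $t\mapsto\max\{t,0\}$ is nondecreasing and $1$-Lipschitz.\qedhere
\end{enumerate}
\end{proof}

We now shrink the game to a scale $\omega>0$. Let $0<\delta\leq\beta/12$ and $p:=(1+\beta)/2$, and define
\begin{equation}\label{eq:W}
\xi_j:=\frac{(1+w_j)^p}{p},\qquad W_j(y):=\omega^{1+\beta}\xi_j(y/\omega),\qquad \rho(y):=(\omega^2+\|y\|^2)^{1/2}.
\end{equation}
In the remainder of this section, $C\geq1$ denotes constants that depend only on $m$ and $\beta$.

\begin{lemma}\label{lem:scaled}
For all $j$ and $\omega$, the following statements hold on $\R^{2m}$.
\begin{enumerate}
\item[(a)] $C^{-1}\rho^{1+\beta}\leq W_j\leq C\rho^{1+\beta}$ and $\|\nabla W_j\|\leq C\rho^\beta$.
\item[(b)] $C^{-1}\rho^{\beta-1}I\preceq\nabla^2W_j\preceq C\rho^{\beta-1}I$. If $\beta=1$, then also $\|\nabla^2W_j-H_j\|\leq\delta$.
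\item[(c)] $\nabla W_j$ is $\beta$-H\"older continuous with constant $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, we may assume that $\omega=1$.
\begin{enumerate}
\item[(a)] By Lemma~\ref{lem:game}(a), $C^{-1}\rho^2\leq1+w_j\leq C\rho^2$ and $\|\nabla w_j\|\leq C\rho$, and both claims follow.
\item[(b)] We have
\[
\nabla^2\xi_j=(1+w_j)^{p-1}\Big[\nabla^2w_j-\frac{1-\beta}{2}\,\frac{\nabla w_j\nabla w_j^T}{1+w_j}\Big].
\]
This gives the upper bound and the claim for $\beta=1$. For the lower bound, take $s$ with $\langle s,H_js\rangle=1$, so that $\|s\|\leq2$. Then $\langle s,\nabla^2w_j\,s\rangle\geq1-4\delta$ and, by the Cauchy--Schwarz inequality,
\[
\langle\nabla w_j,s\rangle^2\leq\big(\sqrt{2Q_j}+2\delta\big)^2\leq2(Q_j+\delta)(1+2\delta)\leq2(1+w_j)(1+2\delta).
\]
The quadratic form of the bracket at $s$ is thus at least $1-4\delta-(1-\beta)(1+2\delta)\geq\beta-6\delta\geq\beta/2$.
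\item[(c)] Given $y$ and $s\neq0$, there is $t_0\in\R$ with $\rho(y+ts)\geq|t-t_0|\,\|s\|$ for all $t$. By item~(b),
\[
\|\nabla W_j(y+s)-\nabla W_j(y)\|\leq C\|s\|^\beta\int_0^1|t-t_0|^{\beta-1}\,dt\leq\frac{2C}{\beta}\|s\|^\beta .\qedhere
\]
\end{enumerate}
\end{proof}

\subsection{The objectives}

Block $j$ consists of $y_j\in\R^2$ and of a vector $u_j$ in the hyperplane $\{z\in\R^m:\langle\mathbf 1,z\rangle=1\}$, which we identify isometrically with $\R^{m-1}$. Each block thus has $m+1$ variables. We write $u=(u_1,\dots,u_m)$ and $x=(u,y)$, and we let $\Gamma(u)$ be the $m\times m$ matrix with rows $u_1^T,\dots,u_m^T$. The vector $u_j$ will act as the weight with which block $j$ combines the objectives.

For $\eta\in(0,\frac14]$, set
\[
u_j^\circ:=(1-\eta)e_j+\frac\eta m\mathbf 1,\qquad x^\circ:=(u^\circ,0),\qquad d:=\frac{\eta}{2m},
\]
and let $\mathcal B_t$ be the closed ball of radius $t$ centered at $x^\circ$. On $\mathcal B_{2d}$ we have $\|\Gamma(u)-I\|\leq\eta+2d\leq\frac38$. On $\mathcal B_d$, every $u_j$ belongs to $\Delta^{m-1}$ and has all its components at least $d$.

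If $\beta=1$, let $h(z):=\frac12\|z\|^2$. If $\beta<1$, let $h(z):=\psi(\|z\|)$, where $\psi(0)=\psi'(0)=0$ and $\psi''$ is a smooth, compactly supported function with values in $[0,1]$ that equals $1$ on $[0,\sqrt{2m}+2]$. In both cases, and in any dimension, $h$ is smooth and convex, $\nabla h$ is $\beta$-H\"older continuous with constant $C$, and $h(z)=\frac12\|z\|^2$ for $\|z\|\leq\sqrt{2m}+2$. Define
\[
a_i(u):=h(u_1-e_i,\dots,u_m-e_i),\qquad i=1,\dots,m .
\]
Then $a_i(u)=\frac12\sum_j\|u_j-e_i\|^2$ on $\mathcal B_{2d}$ and wherever $a_i\leq m+1$. Moreover, $a_i\leq m$ on $\mathcal B_d$.

Finally, fix a smooth function $\zeta_0:\R\to[0,1]$ with $\zeta_0=1$ on $(-\infty,1]$ and $\zeta_0=0$ on $[2,\infty)$. With $a=(a_1,\dots,a_m)$ and $W=(W_1,\dots,W_m)$, define
\begin{equation}\label{eq:F}
\begin{aligned}
M(x)&:=\Gamma(u^\circ)^{-1}+\zeta_0\big(\|x-x^\circ\|/d\big)\big(\Gamma(u)^{-1}-\Gamma(u^\circ)^{-1}\big),\\
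F(x)&:=a(u)+M(x)W(y),
\end{aligned}
\end{equation}
where the second term of $M$ is zero outside $\mathcal B_{2d}$. On $\mathcal B_d$, we have
\begin{equation}\label{eq:key}
F(x)=a(u)+\Gamma(u)^{-1}W(y)\qquad\text{and}\qquad u_j^T\,\Gamma(u)^{-1}=e_j^T .
\end{equation}

\begin{lemma}\label{lem:regular}
If $\beta=1$, let $\kappa>\kappa_m$ be given. There exist $\delta$, $\eta$ and $0<\mu\leq1\leq L_0$, depending only on $m$, $\beta$ and $\kappa$, such that the following statements hold for all $\omega\in(0,d]$ and all $i$.
\begin{enumerate}
\item[(a)] The function $f_i$ is $C^\infty$, convex and nonnegative, and $\nabla^2f_i\succeq\mu I$ on $\{f_i\leq m+1\}$.
\item[(b)] If $\beta=1$, then $L_0=\kappa\mu$ and $\mu I\preceq\nabla^2f_i\preceq L_0I$ on the whole space.
\item[(c)] If $\beta<1$, then $\nabla f_i$ is $\beta$-H\"older continuous on the whole space with constant $L_0$.
\end{enumerate}
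\end{lemma}

\begin{proof}
We have $\|M-I\|\leq C\eta$ everywhere. The entries of $M$ satisfy $\|\nabla M_{il}\|\leq C$ and $\|\nabla^2M_{il}\|\leq C/d$, because $\|\Gamma(u)^{-1}-\Gamma(u^\circ)^{-1}\|\leq Cd$ on $\mathcal B_{2d}$. Differentiating \eqref{eq:F}, we obtain
\[
\nabla^2f_i=\begin{pmatrix}\nabla^2a_i&0\\0&A_i\end{pmatrix}+N_i,\qquad A_i:=\sum_lM_{il}\nabla^2W_l,
\]
where
\[
N_i:=\sum_l\big(\nabla M_{il}\nabla W_l^T+\nabla W_l\nabla M_{il}^T+W_l\nabla^2M_{il}\big)
\]
and $W_l$ is regarded in $N_i$ as a function of $x$. The matrix $N_i$ vanishes outside $\mathcal B_{2d}$. On $\mathcal B_{2d}$ we have $\rho\leq3d\leq1$. Hence Lemma~\ref{lem:scaled} gives
\begin{equation}\label{eq:errors}
\|N_i\|\leq C\eta^\beta,\qquad \|A_i-\nabla^2W_i\|\leq C\eta\rho^{\beta-1},\qquad |(MW)_i-W_i|\leq C\eta\rho^{1+\beta}.
\end{equation}
\begin{enumerate}
\item[(a)] For small $\eta$, Lemma~\ref{lem:scaled} and \eqref{eq:errors} give $A_i\succeq C^{-1}\rho^{\beta-1}I$ and $f_i\geq a_i+C^{-1}\rho^{1+\beta}\geq0$. On $\mathcal B_{2d}$ we have $\nabla^2a_i=I$ and $\rho\leq1$, so that $\nabla^2f_i\succeq(2C)^{-1}I$ for small $\eta$. Outside $\mathcal B_{2d}$, the Hessian is block diagonal and positive semidefinite. If in addition $f_i\leq m+1$, then $\nabla^2a_i=I$ and $\rho\leq C$, which gives a uniform positive lower bound.
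\item[(b)] By \eqref{eq:errors} and Lemma~\ref{lem:scaled}(b), the eigenvalues of $\nabla^2f_i$ lie between $1-1/\sqrt m-\delta-C\eta$ and $1+1/\sqrt m+\delta+C\eta$. Since $\kappa>\kappa_m$, the ratio of these numbers is at most $\kappa$ for small $\delta$ and $\eta$. We take the first of them as $\mu$.
\item[(c)] The gradients of $a_i$ and of $(\Gamma(u^\circ)^{-1}W)_i$ are $\beta$-H\"older continuous, uniformly in $\omega$. The rest of $\nabla f_i$ is $\sum_l(W_l\nabla\widetilde M_{il}+\widetilde M_{il}\nabla W_l)$, where $\widetilde M:=M-\Gamma(u^\circ)^{-1}$ is smooth and independent of $\omega$. This sum vanishes outside $\mathcal B_{2d}$, and on $\mathcal B_{3d}$ all its factors are bounded and $\beta$-H\"older continuous, uniformly in $\omega$.\qedhere
\end{enumerate}
\end{proof}

\section{Complexity analysis}\label{sec:complexity}

\subsection{Monotone steps in the trap}

Fix $\delta$ and $\eta$ as in Lemma~\ref{lem:regular}, and define the trap
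\[
\mathcal T:=\big\{(u,y):\ \|u-u^\circ\|\leq d/2,\ \ \Pi(y/\omega)\leq\tau\big\}.
\]
From now on, the constants $C$ and those in $O(\cdot)$ may depend on $m$, $\beta$ and $\kappa$, but not on $\omega$. Since $\mathcal K$ is compact, $\|y\|\leq C\omega$ on $\mathcal T$. For small $\omega$ we therefore have $\mathcal T\subset\mathcal B_{3d/4}$ and $f_i\leq m+\frac12$ on $\mathcal T$.

\begin{lemma}\label{lem:step}
There exist $c_1,C_1>0$ such that, for all sufficiently small $\omega$ and all $x=(u,y)\in\mathcal T$, the following statements hold.
\begin{enumerate}
\item[(a)] $\max_{1\leq j\leq m}G_j(x)\geq c_1\omega^\beta$.
\item[(b)] Every monotone block step from $x$ to $x^+=(u^+,y^+)$ satisfies
\[
\Pi(y^+/\omega)\leq\Pi(y/\omega)+C_1\omega^{1+\beta}\qquad\text{and}\qquad\|u^+-u\|\leq C_1\omega^{1+\beta}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:key} and Lemma~\ref{lem:scaled}(a), for all $j$ and $\gamma\in\Delta^{m-1}$,
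\begin{equation}\label{eq:grad}
\nabla_{u_j}f_\gamma(x)=u_j-\gamma+O(\omega^{1+\beta}),\qquad
\nabla_{y_j}f_\gamma(x)=\nabla_jW_j(y)+O\big(\|\gamma-u_j\|\,\omega^\beta\big).
\end{equation}

(a) By \eqref{eq:W} and Lemma~\ref{lem:game}(b), there is $c_0>0$, independent of $x$ and $\omega$, such that $\|\nabla_jW_j(y)\|\geq2c_0\omega^\beta$ for some $j$. By \eqref{eq:grad}, there is a constant $c'>0$ such that $\|\nabla_{y_j}f_\gamma(x)\|\geq c_0\omega^\beta$ whenever $\|\gamma-u_j\|\leq c'$. For all other $\gamma$, we have $\|\nabla_{u_j}f_\gamma(x)\|\geq c'/2\geq c_0\omega^\beta$ if $\omega$ is small. Hence $\|v_j(x)\|\geq c_0\omega^\beta$, and \eqref{eq:vj} gives the claim with $c_1=c_0/\sqrt{m+1}$.

(b) Let $j$ be the block of the step, and take $\gamma:=u_j\in\Delta^{m-1}$. Both $x$ and $x^+$ lie in the convex set $\{F\leq(m+1)\mathbf 1\}$, on which $f_\gamma$ is $\mu$-strongly convex. Since $f_\gamma(x^+)\leq f_\gamma(x)$, it follows from \eqref{eq:grad} that
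\[
\|x^+-x\|\leq\frac2\mu\|\nabla_{(j)}f_\gamma(x)\|\leq C\omega^\beta .
\]
Thus, for small $\omega$, we have $x^+\in\mathcal B_d$, and $W_j(y^+)$ is as small as we wish.

Put $s:=u_j^+-u_j$, $b:=\Gamma(u)^{-1}W(y)$ and $b^+:=\Gamma(u^+)^{-1}W(y^+)$. By \eqref{eq:key}, monotonicity reads
\begin{equation}\label{eq:mono}
\langle u_j-e_i,s\rangle+\tfrac12\|s\|^2+b_i^+-b_i\leq0,\qquad i=1,\dots,m .
\end{equation}
We average these inequalities with the weights $u_j$. The first term averages to zero. By \eqref{eq:key}, we have $\langle u_j,b\rangle=W_j(y)$ and $\langle u_j,b^+\rangle=W_j(y^+)-\langle s,b^+\rangle$. Therefore,
\begin{equation}\label{eq:almost}
W_j(y^+)-W_j(y)\leq\langle s,b^+\rangle-\tfrac12\|s\|^2\leq\tfrac12\|b^+\|^2\leq C\,W_j(y^+)^2,
\end{equation}
where the last inequality holds because the $W_l$ are comparable to each other, by Lemma~\ref{lem:scaled}(a).

For small $\omega$ we have $CW_j(y^+)\leq\frac12$, so that \eqref{eq:almost} gives $W_j(y^+)\leq2W_j(y)\leq C\omega^{1+\beta}$. Inserting this bound in \eqref{eq:almost} and dividing by $\omega^{1+\beta}$, we obtain
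\[
\xi_j(y^+/\omega)\leq\xi_j(y/\omega)+C\omega^{1+\beta},
\]
with both values of $\xi_j$ bounded. Since $w_j=(p\xi_j)^{1/p}-1$ is an increasing function of $\xi_j$ that is Lipschitz on bounded sets, the same inequality holds for $w_j$, with another constant. Lemma~\ref{lem:game}(c) now gives the first claim.

For the second claim, put $\alpha_i:=\langle u_j-e_i,s\rangle$. We use the implication
\begin{equation}\label{eq:sbound}
\alpha_i\leq E\ \text{ for all }i\qquad\Longrightarrow\qquad\|s\|\leq\sqrt m\,E/d .
\end{equation}
Indeed, $\langle u_j,\alpha\rangle=0$ and the components of $u_j$ are at least $d$, so that $|\alpha_i|\leq E/d$. Moreover, $s=\langle u_j,s\rangle\mathbf 1-\alpha$ is orthogonal to $\mathbf 1$, so that $\|s\|\leq\|\alpha\|$. By \eqref{eq:mono}, we may take $E=\|b\|+\|b^+\|\leq C\omega^{1+\beta}$.
\end{proof}

\begin{remark}\label{rem:mechanism}
Inequality \eqref{eq:almost} says that a monotone step on block $j$ is a better response of player $j$, up to a relative error of order $\omega^{1+\beta}$. The factor $\Gamma(u)^{-1}$ in \eqref{eq:key} compensates for the change of the weights $u_j$ along the run, which keeps this error small. By \eqref{eq:grad}, $G$ is bounded away from zero on $\mathcal T$ uniformly in small $\omega$, since no $\gamma$ is close to both $u_1$ and $u_2$.
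\end{remark}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $2\leq m\leq\min\{q,r\}$ and $\kappa>\kappa_m$. There exists $c>0$, depending only on $m$ and $\kappa$, with the following property. For all $L,\Lambda>0$ and $0<\epsilon\leq c\sqrt{L\Lambda}$, there are $C^\infty$ objectives $f_1,\dots,f_r$ on $q$ blocks of $m+1$ variables, and a nonempty open set $\Omega$, such that:
\begin{enumerate}
\item[(a)] Assumption~\ref{ass:sc} holds with $L$ and $\mu=L/\kappa$, and $f_i-\min f_i\leq\Lambda$ on $\Omega$ for all $i$;
\item[(b)] every block-first sequence with $x^0\in\Omega$ satisfies
\[
G(x^k)\geq\max_{1\leq j\leq q}G_j(x^k)>\epsilon\qquad\text{for all }k\leq c\,L\Lambda\,\epsilon^{-2}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:holder}
Let $q,r\geq2$ and $\beta\in(0,1)$. There exist $c,H,\mu>0$, depending only on $\beta$, with the following property. For every $\epsilon\in(0,c]$, there are nonnegative convex $C^\infty$ objectives $f_1,\dots,f_r$ on $q$ blocks of three variables, and a nonempty open set $\Omega$, such that:
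\begin{enumerate}
\item[(a)] each $\nabla f_i$ is $\beta$-H\"older continuous on $\R^n$ with constant $H$, each $f_i$ is $\mu$-strongly convex on $\{f_i\leq3\}$, and $f_i\leq3$ on $\Omega$;
\item[(b)] every block-first sequence with $x^0\in\Omega$ satisfies
\[
G(x^k)\geq\max_{1\leq j\leq q}G_j(x^k)>\epsilon\qquad\text{for all }k\leq c\,\epsilon^{-(1+\beta)/\beta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:lower} and~\ref{thm:holder}]
Take $\beta=1$ for the first theorem and $m=2$ for the second. Suppose first that $q=r=m$. For small $\epsilon$, define $\omega$ by $c_1\omega^\beta=2\epsilon$, let $F$ be given by \eqref{eq:F}, and set
\[
\Omega:=\{\|u-u^\circ\|<d/4,\ \Pi(y/\omega)<\tau/2\},\qquad N:=\frac{\min\{d/4,\tau/2\}}{C_1\omega^{1+\beta}} .
\]
The set $\Omega\subset\mathcal T$ is open and nonempty, and $N$ is a positive constant times $\epsilon^{-(1+\beta)/\beta}$.

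Let $\{x^k\}$ be block-first with $x^0\in\Omega$. Suppose that $1\leq k\leq N$ and $x^0,\dots,x^{k-1}\in\mathcal T$. By Lemma~\ref{lem:step}(a), none of these points is $\epsilon$-block stationary, so the first $k$ steps are monotone block steps. By Lemma~\ref{lem:step}(b),
\[
\|u^k-u^\circ\|\leq d/4+kC_1\omega^{1+\beta}\leq d/2,\qquad\Pi(y^k/\omega)\leq\tau/2+kC_1\omega^{1+\beta}\leq\tau .
\]
By induction, $x^k\in\mathcal T$, and hence $\max_jG_j(x^k)\geq2\epsilon$, for all $k\leq N$.

For general $q$ and $r$, let $z$ collect the variables of the $q-m$ additional blocks. We use the objectives $f_{\min\{i,m\}}(x)+h(z)$, $i=1,\dots,r$, and the set $\Omega\times\{\|z\|<1\}$, on which these objectives are at most $m+1$. The measures $G_1,\dots,G_m$ are unchanged. A step on an additional block leaves $x$ fixed, and a monotone step on one of the first $m$ blocks is monotone for $F$. Thus the induction still applies. The new objectives inherit the properties in Lemma~\ref{lem:regular}, with a larger H\"older constant when $\beta<1$. This proves Theorem~\ref{thm:holder}, and also Theorem~\ref{thm:lower} for $L=L_0$ and $\Lambda=m+1$.

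For other values of $L$ and $\Lambda$, replace $F$ by $\frac{\Lambda}{m+1}F(\cdot/\lambda)$, where $\lambda^2=\Lambda L_0/((m+1)L)$. This preserves the condition number and the monotone block steps, changes $L_0$ to $L$, and multiplies each $G_j$ by $(L\Lambda/((m+1)L_0))^{1/2}$.
\end{proof}

In \cite[Proposition~3.1]{SMAS26}, block steps fail because they stop too early. Here they fail because they do not stop: some block always exceeds the tolerance, so the joint step is postponed.

\begin{corollary}\label{cor:source}
Let $q,r\geq2$ and $\beta\in(0,1]$. For every small $\epsilon$, there are a convex problem in $\R^{3q}$ and an open set of initial points from which every run of \cite[Algorithm~3.1]{SMAS26} takes $\Omega(\epsilon^{-(1+\beta)/\beta})$ iterations. The H\"older constant of the gradients and the initial gaps $f_i(x^0)-\inf f_i$ are bounded independently of $\epsilon$. For $\beta=1$, the objectives are strongly convex with condition number at most $6$.
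\end{corollary}

\begin{proof}
Every run is block-first and stops only when $G\leq\epsilon$. Apply Theorem~\ref{thm:holder}, or Theorem~\ref{thm:lower} with $m=2$, $\kappa=6$ and $L=\Lambda=1$.
\end{proof}

On these problems, \cite[Theorem~4.2]{SMAS26} gives $O(\epsilon^{-(1+\beta)/\beta})$ iterations for fixed parameters and bounded model matrices. Therefore, no choice of blocks, model matrices or regularization parameters improves its order.

The functions above have curvature that varies at the scale $\omega$. The next result, proved in Appendix~\ref{app:quadratic}, shows that such variation is not needed for a polynomial lower bound.

\begin{theorem}\label{thm:quadratic}
Let $2\leq m\leq\min\{q,r\}$ and $\kappa>\kappa_m$. There exist $c,L>0$, depending only on $m$ and $\kappa$, with the following property. For every $\epsilon\in(0,c]$, there are quadratic objectives on $q$ blocks of $m+1$ variables that satisfy Assumption~\ref{ass:sc} with $\mu=L/\kappa$, and a point $x^0$ with $f_i(x^0)-\min f_i\leq m+1$ for all $i$, such that every block-first sequence from $x^0$ satisfies $\max_{1\leq j\leq q}G_j(x^k)>\epsilon$ for all $k\leq c\,\epsilon^{-1/3}$.
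\end{theorem}

\subsection{Upper bounds}

In this subsection, Assumption~\ref{ass:sc} holds, the block sizes are arbitrary, and $m:=\min\{q,r\}$. We suppose that $f_1(x^0)-\min f_1\leq\Lambda$ and $0<\epsilon^2<2L\Lambda$, and we put
\[
\ell:=\log(2L\Lambda/\epsilon^2).
\]
By a \emph{joint step} we now mean the steepest descent step $x\mapsto x-v_0(x)/L$.

\begin{lemma}\label{lem:joint}
Along any sequence with $F(x^{k+1})\leq F(x^k)$ for all $k$, at most $1+\kappa\ell$ joint steps are taken from points with $G>\epsilon$.
\end{lemma}

\begin{proof}
The function $\Phi(x):=\inf_{\gamma\in\Delta^{r-1}}\{f_\gamma(x)-\min f_\gamma\}$ does not increase along the sequence, and $\Phi(x^0)\leq\Lambda$. By \eqref{eq:pl},
\[
\frac{\|v_0(x)\|^2}{2L}\leq\Phi(x)\leq\frac{\|v_0(x)\|^2}{2\mu}.
\]
By \eqref{eq:descent}, a joint step thus multiplies $\Phi$ by at most $1-1/\kappa$. If $G(x^k)>\epsilon$ after $s$ joint steps, then $\epsilon^2/(2L)<\Phi(x^k)\leq e^{-s/\kappa}\Lambda$, so that $s<\kappa\ell$.
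\end{proof}

The function $\Phi$ is a dual form of the merit function of \cite{TFY23}, and its contraction under joint steps is proved there as well.

\begin{remark}\label{rem:periodic}
By Lemma~\ref{lem:joint}, a monotone method that takes a joint step at least once in every $q+1$ iterations meets an $\epsilon$-Pareto stationary point within $(q+1)(2+\kappa\ell)$ iterations, for every $\kappa$. The slowness in Theorem~\ref{thm:lower} is therefore caused by waiting for blockwise stationarity.
\end{remark}

Suppose now that $\kappa<\kappa_m$, which is equivalent to
\[
g:=1-\sqrt m\,\frac{\kappa-1}{\kappa+1}>0 .
\]
Let $v(x):=\sum_{j=1}^qU_jv_j(x)$.

\begin{algo}\label{alg:sweep}
Set $\vartheta:=g/(2\sqrt q)$, $t:=\vartheta/(2L)$ and $x\leftarrow x^0$.

\textbf{Step 1.} If $x$ is $\epsilon$-block stationary, go to Step~3. Otherwise, compute $v_j:=v_j(x)$ for $j=1,\dots,q$, $v:=v(x)$ and $S:=\{j:\|v_j\|\geq\vartheta\|v\|\}$.

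\textbf{Step 2} (sweep)\textbf{.} For each $j\in S$ in turn, set $x\leftarrow x-tU_jv_j$, without recomputing $v_j$. Return to Step~1.

\textbf{Step 3.} If $G(x)\leq\epsilon$, stop. Otherwise, take a joint step and return to Step~1.
\end{algo}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass:sc} holds with $\kappa<\kappa_m$, and let $N_1:=q\,(1+8\sqrt q\,g^{-2}\ell)$. Then the following statements hold.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:sweep} generates a block-first sequence.
\item[(b)] A sweep from $x$ to $x^+$ satisfies $\|v(x^+)\|\leq\big(1-g^2/(16\sqrt q)\big)\|v(x)\|$.
\item[(c)] The algorithm reaches an $\epsilon$-block stationary point within $N_1$ steps, and it stops at an $\epsilon$-Pareto stationary point within $(2+\kappa\ell)(N_1+1)$ steps.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Joint steps are monotone by \eqref{eq:descent}, and they are taken only at $\epsilon$-block stationary points. Consider a sweep that starts at $x$, and let $x'$ be the point at which block $j\in S$ is updated. Then $L\|x'-x\|\leq Lt\|v\|\leq\|v_j\|/2$. By \eqref{eq:vj}, we have $\langle\nabla_{(j)}f_i(x'),v_j\rangle\geq\|v_j\|^2/2$, and hence
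\[
f_i(x'-tU_jv_j)\leq f_i(x')-\tfrac t2(1-Lt)\|v_j\|^2\leq f_i(x'),\qquad i=1,\dots,r.
\]

(b) Let $\tilde v:=\sum_{j\in S}U_jv_j$, so that $x^+=x-t\tilde v$ and $\|v-\tilde v\|\leq\vartheta\sqrt q\,\|v\|=\frac g2\|v\|$. Put $\bar L:=(L+\mu)/2$. By Assumption~\ref{ass:sc}, the gradient of $f_i-\frac{\bar L}2\|\cdot\|^2$ is Lipschitz continuous with constant $(L-\mu)/2$. Hence
\[
\nabla f_i(x^+)=\nabla f_i(x)-\bar Lt\,\tilde v+z_i,\qquad\|z_i\|\leq\bar Lt\,\frac{\kappa-1}{\kappa+1}\,\|v\| .
\]
Choose $\gamma^j\in\Delta^{r-1}$ with $v_j=\nabla_{(j)}f_{\gamma^j}(x)$, and define $z\in\R^n$ by $z_{(j)}:=\sum_i\gamma_i^j(z_i)_{(j)}$. By the minimality of $\|v_j(x^+)\|$,
\[
\|v_j(x^+)\|\leq\|\nabla_{(j)}f_{\gamma^j}(x^+)\|=\|(v-\bar Lt\,\tilde v+z)_{(j)}\| .
\]
Moreover, $\|z\|^2\leq\sum_j\max_i\|(z_i)_{(j)}\|^2$. This sum is at most $q\max_i\|z_i\|^2$, and it is also at most $\sum_i\|z_i\|^2\leq r\max_i\|z_i\|^2$. Therefore $\|z\|\leq\sqrt m\max_i\|z_i\|\leq\bar Lt(1-g)\|v\|$. Since $\bar Lt\leq1$,
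\[
\|v(x^+)\|\leq(1-\bar Lt)\|v\|+\bar Lt\|v-\tilde v\|+\|z\|\leq\big(1-\bar Lt\,g/2\big)\|v\| .
\]
It remains to note that $\bar Lt\geq\vartheta/4=g/(8\sqrt q)$.

(c) By monotonicity and \eqref{eq:pl}, $\|v(x)\|\leq\|\nabla f_1(x)\|\leq\sqrt{2L\Lambda}$ at every iterate. By \eqref{eq:vj}, a sweep starts only where $\|v(x)\|>\epsilon$. Hence item~(b) allows at most $1+8\sqrt q\,g^{-2}\ell$ consecutive sweeps, which contain at most $N_1$ steps. By Lemma~\ref{lem:joint}, there are at most $1+\kappa\ell$ joint steps.
\end{proof}

For $r=1$, we have $g=2/(\kappa+1)>0$, and the proof applies to every $\kappa$. This agrees with the linear convergence of scalar block methods \cite{Nes12,BT13}.

\begin{corollary}\label{cor:threshold}
Fix $q,r\geq2$, $L,\Lambda>0$ and $\kappa\geq1$, and let $m=\min\{q,r\}$. Let $N(\epsilon)$ be the least integer with the following property: for all block sizes, all problems that satisfy Assumption~\ref{ass:sc} with $\mu=L/\kappa$, and all $x^0$ with $\max_i\{f_i(x^0)-\min f_i\}\leq\Lambda$, some sequence of at most $N(\epsilon)$ monotone block steps leads from $x^0$ to an $\epsilon$-block stationary point. Then, as $\epsilon\to0$,
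\[
N(\epsilon)=O(\log(1/\epsilon))\quad\text{if }\kappa<\kappa_m,\qquad\qquad N(\epsilon)=\Theta(\epsilon^{-2})\quad\text{if }\kappa>\kappa_m .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:vj} and \eqref{eq:descent}, a point that is not $\epsilon$-block stationary admits a monotone block step that decreases $f_1$ by more than $\epsilon^2/(2L)$. Hence $N(\epsilon)\leq2L\Lambda\epsilon^{-2}$. The other two bounds are Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

With two or more objectives, different blocks can descend on different weighted sums, and monotone block descent can then behave like better-response dynamics in a game. Strong convexity guarantees a linear rate to blockwise stationarity, for a suitable method, when $\kappa<\kappa_m$. When $\kappa>\kappa_m$, the worst case has the nonconvex order $\epsilon^{-2}$ for every block-first method. The order proved in \cite{SMAS26} is thus exact for that algorithm in fixed dimension, on strongly convex problems when $\beta=1$ and on convex problems when $\beta<1$. In the Lipschitz case, taking joint steps periodically restores linear convergence.

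We have not determined the complexity at $\kappa=\kappa_m$, the threshold for blocks with fewer than $m+1$ variables, or the exact exponent for quadratic objectives, which lies between $1/3$ and $2$ above the threshold. We also do not know whether the algorithm of \cite{SMAS26} itself, with its free choice of blocks, is fast for every $\kappa<\kappa_m$.

\appendix

\section{Proof for quadratic objectives}\label{app:quadratic}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
As in the proof of Theorem~\ref{thm:lower}, it suffices to treat $q=r=m$; any additional variables start at zero. We keep $D$, $Q_j$, $u^\circ$, $d$ and $a$ from Section~\ref{sec:construction}, with $\beta=1$. Let $\omega:=4\sqrt{m+1}\,\epsilon$ and $M^\circ:=\Gamma(u^\circ)^{-1}$, and define
\[
W_j(y):=Q_j(y)+\omega\langle e_1,y_j\rangle,\qquad F(x):=a(u)+M^\circ W(y),\qquad x^0:=(u^\circ,0).
\]
The Hessian of $f_i$ is constant and lies within $O(\eta)$ of $\operatorname{diag}(I,H_i)$. We fix $\eta$ so small that Assumption~\ref{ass:sc} holds with $L/\mu=\kappa$. Since $f_i(x^0)\leq m$ and $\min f_i\geq-C\omega^2$, the initial gaps are at most $m+1$ for small $\omega$.

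Call $x=(u,y)$ \emph{good} if $\|y\|\leq\omega^{1/3}$ and $\|u-u^\circ\|\leq\sigma\omega^{2/3}$. Here $\sigma>0$ is a small constant, and the constants $C$ below depend neither on $\sigma$ nor on $\omega$. For small $\omega$, good points lie in $\mathcal B_d$.

We first show that a good point is not $\epsilon$-block stationary. Otherwise, by \eqref{eq:vj}, there are $\gamma^j\in\Delta^{m-1}$ with $\|\nabla_{(j)}f_{\gamma^j}(x)\|\leq\omega/4$ for all $j$. Since $\nabla_{u_j}f_{\gamma^j}=u_j-\gamma^j$, we have $\|\gamma^j-u_j^\circ\|\leq\omega/4+\sigma\omega^{2/3}$. Since $(u_j^\circ)^TM^\circ=e_j^T$ and $\|\nabla W_l(y)\|\leq C\omega^{1/3}$, the $y_j$-component gives
\[
\|\nabla_jW_j(y)\|\leq\omega/4+C(\omega+\sigma\omega^{2/3})\,\omega^{1/3}<\omega
\]
for small $\sigma$ and $\omega$. This contradicts the identity $\sum_j\nabla_jW_j=m\omega e_1$, which follows from \eqref{eq:QD}.

Now consider a monotone step on block $j$ from a good point. Put $s:=u_j^+-u_j$, $t:=\|y^+-y\|$ and $Z:=W(y^+)-W(y)$, so that $\|Z\|\leq C(\omega^{1/3}+t)t$. Monotonicity gives
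\begin{equation}\label{eq:monoq}
\langle u_j-e_i,s\rangle+(M^\circ Z)_i\leq0,\qquad i=1,\dots,m .
\end{equation}
Averaging with the weights $u_j$, we obtain $Z_j\leq C\|u-u^\circ\|\,\|Z\|$. By \eqref{eq:QD}, $Z_j\geq D(y^+)-D(y)-\omega t$. Hence, for small $\sigma$,
\begin{equation}\label{eq:Dup}
D(y^+)-D(y)\leq2\omega t+\omega^{2/3}t^2 .
\end{equation}
On the other hand, $\|\nabla_jD\|\leq\sqrt{2D}$ and the Hessian of $D$ in $y_j$ is $(1-1/m)I$, so that
\[
D(y^+)-D(y)\geq-\sqrt{2D(y)}\,t+t^2/4 .
\]
If $\omega^{2/3}\leq\frac18$, these two inequalities give $t\leq8(\sqrt{2D(y)}+2\omega)$. In particular, $t\leq C\omega^{1/3}$, because $2D(y)\leq\|y\|^2$. Then \eqref{eq:Dup} gives $D(y^+)-D(y)\leq C\omega t$, and \eqref{eq:sbound} applied to \eqref{eq:monoq} gives $\|s\|\leq C\|Z\|$. Altogether,
\[
t\leq C\big(\sqrt{D(y)}+\omega\big),\qquad\sqrt{D(y^+)}\leq\sqrt{D(y)}+C\omega,\qquad\|s\|\leq C\omega^{1/3}t .
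\]

Suppose that $x^0,\dots,x^{k-1}$ are good. Then the first $k$ steps of a block-first sequence are monotone block steps, and summing the last estimates yields
\[
\sqrt{D(y^k)}\leq Ck\omega,\qquad\|y^k\|\leq Ck^2\omega,\qquad\|u^k-u^\circ\|\leq Ck^2\omega^{4/3}.
\]
Thus $x^k$ is good whenever $Ck^2\omega^{2/3}\leq\min\{1,\sigma\}$. By induction, $x^k$ is good, and hence not $\epsilon$-block stationary, for all $k\leq c\,\epsilon^{-1/3}$.
\end{proof}

\end{document}
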